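# PAC-Bayesian Bounds for Stochastic Gradient Descent with Per-Step Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the generalization error of randomized learning algorithms whose sampling distribution may depend on the training data. Known bounds that combine PAC-Bayes with stability charge stochastic gradient descent (SGD) for the KL divergence of its entire index sequence, which typically grows linearly in the number of steps, $T$. We show that the divergence per step suffices. For strongly convex SGD on $n$ examples, the error is $O(\sqrt{(1+\mathrm{KL}/T)/n})$. This rate is optimal, and it is $O(\sqrt{\ln n/n})$ even when the indices are chosen adversarially. We also show that SGD's stability coefficient enters with a nearly sub-Gaussian tail, which is impossible for general stable algorithms. This yields bounds with logarithmic dependence on the confidence level for convex and non-convex objectives.

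## 1 Introduction

SGD is often run on examples that are selected by looking at the data, as in loss-based sampling and curriculum learning. The stability analysis of Hardt et al. [11] does not cover such schemes. London [14] addressed them by placing a PAC-Bayesian prior and posterior on the sequence of sampled indices. His main theorem requires stability with respect to both the data and the indices, and it gives useful guarantees for strongly convex objectives. Concentration bounds for stable algorithms were later sharpened [10, 5], and Zhou et al. [22, 23] used them to extend the PAC-Bayesian analysis to convex objectives. Recently, Nguyen-Cung and Nguyen [16, 17] removed the last logarithmic factor from these concentration bounds, and matching lower bounds are known [6, 17]. Further progress must therefore use more than the uniform stability coefficient.

In this paper, we use the geometry of the updates. Our main tool bounds the Gaussian width of the set of *all* hypotheses that SGD can reach, with no dependence on the dimension. It strengthens London's theorem, and the bounds obtainable from later work, in two ways. First, the divergence of the whole sequence can be replaced by the divergence per step (Theorem 3), with a matching lower bound. Second, the stability coefficient need only be multiplied by roughly the square root of the divergence and confidence terms (Theorem 2), whereas the optimal bound for general stable algorithms is linear in them. Both results assume a regularity condition that SGD satisfies, and neither holds under stability alone. For arbitrary randomized algorithms, we show that the *mean* of the per-example stability coefficients suffices (Theorem 1).

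The first improvement matters because a sampler that stays a constant distance from uniform accumulates divergence of order $T$. The earlier bounds then fail to converge after a single pass over the data. We apply our results to London's adaptive sampling algorithm and obtain, for strongly convex objectives, an $O(n^{-1/2})$ guarantee for any number of steps.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathbb D$ on $\mathcal Z$. A learning algorithm maps $S$ and hyperparameters $\theta\in\Theta$ to a hypothesis $A(S,\theta)\in\mathcal H\subseteq\mathbb R^d$. The loss $L:\mathcal H\times\mathcal Z\to[0,M]$ is $\lambda$-Lipschitz in its first argument for the Euclidean norm. The *generalization error* is
$$G(S,\theta)=\mathbb E_{z\sim\mathbb D}\,L(A(S,\theta),z)-\frac1n\sum_{i=1}^nL(A(S,\theta),z_i),$$
and $G(S,Q)=\mathbb E_{\theta\sim Q}G(S,\theta)$. All functions are assumed measurable. We write $[n]=\{1,\dots,n\}$, and $C,c$ denote positive universal constants that may change from line to line.

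An *iterative* algorithm has $\theta=(i_1,\dots,i_T)\in[n]^T$. It starts from a fixed $h_0\in\mathcal H$, computes $h_t=U_t(h_{t-1},z_{i_t})$, and returns $h_T$. For SGD with objective $F$ and step sizes $\eta_t\ge0$,
$$U_t(h,z)=\Pi\big(h-\eta_t\nabla F(h,z)\big),$$
where $\Pi$ is the projection onto $\mathcal H$, which is closed and convex (possibly $\mathbb R^d$).

### 2.1 Relationship to Earlier PAC-Bayesian Bounds

Fix a prior $P$ on $\Theta$ and $\delta\in(0,1)$. For a posterior $Q$, write
$$\mathrm{KL}=D_{\mathrm{KL}}(Q\|P),\qquad K=\mathrm{KL}+\ln(4/\delta).$$
Following [8, 14], $A$ is *$(\beta,\rho)$-uniformly stable* if replacing one example changes $\mathbb E_{\theta\sim P}L(A(S,\theta),z)$ by at most $\beta$, and changing one of the $T$ coordinates of $\theta$ changes $L(A(S,\theta),z)$ by at most $\rho$. For such an algorithm and a product prior, London's main theorem [14, Theorem 2] states that, with probability at least $1-\delta$, all $Q$ satisfy
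$$G(S,Q)\le\beta+\sqrt{2\Big(\mathrm{KL}+\ln\frac2\delta\Big)\Big(\frac{(M+2n\beta)^2}{n}+4T\rho^2\Big)}.\tag{1}$$

Zhou et al. [22] avoid the factor $\sqrt n$ on $\beta$, with a bound that is linear in $K$. Combining the optimal inequality of [16] with a standard change of measure gives two further bounds, which we take as the state of the art:
$$G(S,Q)\le C\big(\beta_{\max}K+M\sqrt{K/n}\big),\tag{2}$$
$$G(S,Q)\le C\Big(\beta\ln\frac e\delta+M\sqrt{\frac{\ln(e/\delta)}n}\Big)+\rho\sqrt{2T\,\mathrm{KL}}.\tag{3}$$
In (2), $\beta_{\max}$ bounds the effect of any one example for every fixed $\theta$. By [17], the maximum over examples can be replaced by a root mean square. Bound (3) holds under London's hypotheses. We use (1)–(3) only for comparison.

For a posterior on $[n]^T$, let $Q_t$ be the conditional law of $i_t$ given $i_1,\dots,i_{t-1}$. The *per-step divergence* is
$$D_t(Q)=\mathbb E_{\theta\sim Q}\ln\big(nQ_t(i_t)\big)\in[0,\ln n].$$
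For the uniform prior, $\mathrm{KL}=\sum_tD_t(Q)$.

## 3 Algorithmic Stability

We use two conditions. The first applies to any randomized algorithm, and the second to iterative ones. Proofs for this section are in Appendix A.

### 3.1 Definitions of Stability

As in Fan and Lei [9], each example has its own coefficient. We constrain only their average.

**Definition 1 (Mean Stability).** $A$ is *$\beta$-mean stable* if, for every $\theta$, there are $\beta_1,\dots,\beta_n\ge0$ with $\frac1n\sum_i\beta_i\le\beta$ such that replacing $z_i$ changes $L(A(S,\theta),z)$ by at most $\beta_i$, for all $S$ and $z$.

**Definition 2 (Regularity).** An iterative algorithm is *regular* if there are $\alpha_t,b_t\ge0$ and $a_t\in\mathbb R^d$ such that
$$\|U_t(h,z)-U_t(h',z)\|\le\alpha_t\|h-h'\|,\qquad\|U_t(h,z)-\alpha_th-a_t\|\le b_t$$
for all $z$ and all $h,h'$ reachable in $t-1$ steps using arbitrary examples. With $\Gamma_t=\prod_{s>t}\alpha_s$, its *coefficients* are
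$$\rho_t=2\lambda b_t\Gamma_t,\qquad\beta=\frac1n\sum_{t=1}^T\rho_t.\tag{4}$$

Changing the example used at step $t$ moves $h_t$ by at most $2b_t$, and hence moves $h_T$ by at most $\rho_t/\lambda$. A regular algorithm is therefore $\beta$-mean stable, with
$$\beta_i=\sum_{t:\,i_t=i}\rho_t.\tag{5}$$
It is also $(\beta,\max_t\rho_t)$-uniformly stable under the uniform prior, so our bounds can be compared directly with (1).

### 3.2 Stability of Stochastic Gradient Descent

SGD is regular, with coefficients within a constant factor of those given by the usual expansivity argument [11, 14].

**Proposition 1.** *Let each $F(\cdot,z)$ be $\sigma$-smooth on $\mathbb R^d$, with $\|\nabla F\|\le\lambda$ on $\mathcal H$. Then SGD is regular, with the following coefficients.*

*(a) If $F$ is convex and $\eta_t\le2/\sigma$, then $\rho_t=2\lambda^2\eta_t$.*

*(b) If $F$ is $\gamma$-strongly convex and $\eta_t\le1/\sigma$, then $\beta\le6\lambda^2/(\gamma n)$. For $\eta_t=(\gamma t+\sigma)^{-1}$, moreover, $\rho_t\le6\lambda^2/(\gamma T)$.*

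*(c) Without convexity, $\beta\le\frac{4\lambda^2}{\sigma n}\exp(\sigma\sum_t\eta_t)$.*

Without smoothness, SGD still stays close to a regular algorithm.

**Proposition 2.** *Let each $F(\cdot,z)$ be convex and $\lambda$-Lipschitz on $\mathcal H$, and run SGD with subgradients of norm at most $\lambda$. There is a regular algorithm with $\rho_t=2\lambda^2\eta_t$ whose generalization error is within $2\lambda^2(\sum_t\eta_t^2)^{1/2}$ of SGD's, for every $S$ and $\theta$.*

Our bounds thus extend to non-smooth convex objectives. The additional term, familiar from [2], is not multiplied by $K$.

## 4 Generalization Bounds

We bound $\mathbb E_{\theta\sim Q}|G(S,\theta)|$, which dominates $|G(S,Q)|$. Proofs are in Appendix B. We begin with the weaker of the two conditions.

**Theorem 1.** *Let $A$ be $\beta$-mean stable and let $P$ be any prior. With probability at least $1-\delta$ over $S$, every posterior $Q$ satisfies*
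$$\mathbb E_{\theta\sim Q}|G(S,\theta)|\le4M\sqrt{K/n}+32\beta K.$$

This needs neither hyperparameter stability nor a product prior, and it replaces the maximum or root mean square in (2) by a mean. The proof builds on the fixed-point method of [16]. The linear dependence on $K$ is unavoidable, even for deterministic algorithms [6, 17]. Regular algorithms do better.

**Theorem 2.** *Let $A$ be regular and let $P$ be any prior on $[n]^T$. With probability at least $1-\delta$ over $S$, every posterior $Q$ satisfies*
$$\mathbb E_{\theta\sim Q}|G(S,\theta)|\le C\Big(M\sqrt{K/n}+\beta\,\psi(K)\Big),\qquad\psi(x)=\min\Big\{x,\sqrt{x\ln(e+n/x)}\Big\}.$$

Relative to (1), the term $\beta\sqrt{nK}$ becomes at most $\beta\sqrt{K\ln(e+n)}$, and the term $\rho\sqrt{TK}$ disappears. For example, consider smooth convex SGD with $T=n$ and $\eta_t\asymp n^{-1/2}$. Bound (1) does not converge, nor does (3) when $\mathrm{KL}\ge1$, and (2) is at best $K/\sqrt n$. Theorem 2 gives $O(\sqrt{(K/n)\ln(e+n/K)})$, which extends the range of convergence from $K=o(\sqrt n)$ to $K=o(n)$.

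London [14] asked for bounds that are polylogarithmic in $\delta^{-1}$ for non-convex objectives. The proof of Theorem 2 supplies one, whose stability term has the same dependence on $n$ and $T$ as the bound in expectation of [11].

**Corollary 1.** *In the setting of Proposition 1(c), let $\eta_t\le\eta/t$ and $p=\sigma\eta/(\sigma\eta+1)$. For any prior, with probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\mathbb E_{\theta\sim Q}|G(S,\theta)|\le C\Big(M\sqrt{\frac Kn}+\Big(M+\frac{\lambda^2}\sigma\psi(K)\Big)\frac{T^p}n\Big).$$

These bounds still require $K=o(n)$. Our main result removes that restriction. Write
$$\mu_\delta=M\,\frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt n}.$$

**Theorem 3.** *Let $A$ be regular. With probability at least $1-\delta$ over $S$, every posterior $Q$ on $[n]^T$ satisfies*
$$\mathbb E_{\theta\sim Q}|G(S,\theta)|\le\mu_\delta+\frac C{\sqrt n}\sum_{t=1}^T\rho_t\sqrt{1+D_t(Q)}.\tag{6}$$

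For comparison with (1), take the uniform prior and $\rho=\max_t\rho_t$. By Cauchy–Schwarz, (6) is at most
$$\mu_\delta+C\beta\sqrt n+C\rho\sqrt{T\,\mathrm{KL}/n},$$
whereas (1) has order $M\sqrt{K/n}+\beta\sqrt{nK}+\rho\sqrt{TK}$. The divergence is gone from the first two terms, and the third is smaller by a factor of $\sqrt n$. Substituting Proposition 1(b) gives the following.

**Corollary 2.** *Consider strongly convex SGD with $\eta_t=(\gamma t+\sigma)^{-1}$ and the uniform prior. With probability at least $1-\delta$, every posterior $Q$ satisfies*
$$\mathbb E_{\theta\sim Q}|G(S,\theta)|\le\mu_\delta+\frac{C\lambda^2}\gamma\sqrt{\frac{1+\mathrm{KL}/T}n}.$$
*In particular, taking point masses,*
$$\max_{\theta\in[n]^T}|G(S,\theta)|\le\mu_\delta+\frac{C\lambda^2}\gamma\sqrt{\frac{1+\ln n}n}.\tag{7}$$
*Bound (7) also holds for any other fixed step sizes $\eta_t\le1/\sigma$.*

This is the setting of [14, Corollary 1]. When $T\ge n$ and $\mathrm{KL}\asymp T$, each of (1)–(3) is $\Omega(1)$, while Corollary 2 gives $O(n^{-1/2})$.

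The closest precedent for (7) is due to Park et al. [18] (see also [19]), who cover the iterates of a contractive update by the $n^m$ outcomes of its last $m$ steps. For a constant step size $\eta$, this needs $m$ of order at least $1/(\gamma\eta)$. For the decaying schedule above, it would need $m$ of order $T$. Bound (7) does not depend on the step sizes.

The rate in Corollary 2 is optimal over the whole range of divergences.

**Proposition 3.** *For all $n,T\ge1$ and $D\in[0,\ln n]$, there is an instance of Corollary 2 with $M=\gamma=\sigma=1$ and $\lambda=2$ in which, with probability at least $c$, some posterior has $D_t(Q)\le D$ for all $t$ and $G(S,Q)\ge c\sqrt{(1+D)/n}$.*

Furthermore, no bound of the form (6) follows from stability coefficients alone.

**Proposition 4.** *For all $T\ge12n$, there are a learning problem with $M=\lambda=1$ and an algorithm with $\Theta=[n]^T$ that is $(4/n,4/T)$-uniformly stable under the uniform prior and $(4/n)$-mean stable, such that, with probability at least $1-2e^{-n/18}$, some posterior has $D_t(Q)\le\ln3$ for all $t$ and $G(S,Q)\ge1/2$.*

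## 5 Adaptive Sampling for Stochastic Gradient Descent

A practitioner runs the algorithm once, so a guarantee for a single draw of $\theta$ is desirable. London's guarantee of this kind [14, Theorem 3] requires a product posterior, which excludes samplers that react to the trajectory. Call $Q$ *$a$-bounded* if $Q_t(i)\le e^a/n$ for every $t$, every $i$ and every history.

**Theorem 4.** *Let $A$ be regular. With probability at least $1-\delta$ over $S$, the following holds for every $a\ge0$ and every $a$-bounded posterior $Q$. With probability at least $1-\delta$ over $\theta\sim Q$,*
$$|G(S,\theta)|\le\mu_\delta+C\beta\sqrt{n(1+a)}+C\sqrt{\frac{\ln(1/\delta)}n\sum_t\rho_t^2}.$$

The proof is in Appendix C.

### 5.1 Divergence Analysis

London's sampler [14, Algorithm 1] draws $i_t$ in proportion to weights $q_i$, which are initially 1. After each step it sets $q_{i_t}\leftarrow q_{i_t}^\tau\exp(\nu f(z_{i_t},h_t))$, for an amplitude $\nu\ge0$, a decay $\tau\in(0,1)$ and a utility $f$. Suppose $f\in[0,1]$, as in his experiments. His estimate [14, Theorem 5] is $\mathrm{KL}\le\frac\nu{1-\tau}\sum_{t<T}\mathbb Ef(z_{i_t},h_t)$, which is linear in $T$ unless the average utility vanishes.

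By induction, every $\ln q_i$ stays in $[0,\nu/(1-\tau)]$, so the posterior is $\nu/(1-\tau)$-bounded. In the setting of Corollary 2, Theorem 4 gives, with probability at least $1-2\delta$ over the data and the run,
$$|G(S,\theta)|\le\mu_\delta+\frac{C\lambda^2}{\gamma\sqrt n}\sqrt{1+\frac\nu{1-\tau}+\frac{\ln(1/\delta)}T}.$$
For fixed amplitude and decay, this is $O(n^{-1/2})$ however long training lasts.

## 6 Conclusions and Future Work

For SGD, the cost of data-dependent sampling is controlled by the divergence per step, and we have determined the resulting rate up to constants in the strongly convex case. Two questions remain. We do not know whether the logarithm in $\psi$ is necessary. Also, Theorem 3 converges only when $\beta=o(n^{-1/2})$, and Theorem 2 only when $K=o(n)$. The optimal bound for all values of $\beta$, $T$ and $K$ is unknown.

## A Proofs from Section 3

### A.1 Proof of Proposition 1

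Take $a_t=(1-\alpha_t)h_0$. Since $\Pi$ is nonexpansive and fixes $\mathcal H$, we have $\|U_t(h,z)-h\|\le\eta_t\lambda$. Hence
$$\|U_t(h,z)-\alpha_th-a_t\|\le\eta_t\lambda+|1-\alpha_t|\,\|h-h_0\|.$$
The standard expansivity bounds [11] allow $\alpha_t=1$, $1-\gamma\eta_t$ and $1+\sigma\eta_t$ in the three respective cases.

(a) Take $b_t=\eta_t\lambda$.

(b) Strong convexity gives $\gamma\|h-h_0\|\le\|\nabla F(h,z)-\nabla F(h_0,z)\|\le2\lambda$. We may thus take $b_t=3\eta_t\lambda$, so that $\rho_t=6\lambda^2\eta_t\Gamma_t$. Since $\gamma\eta_t\Gamma_t=\Gamma_t-\Gamma_{t-1}$, we get $\sum_t\rho_t\le6\lambda^2/\gamma$. For $\eta_t=(\gamma t+\sigma)^{-1}$, we have $\alpha_t=\eta_t/\eta_{t-1}$, so $\eta_t\Gamma_t=\eta_T\le1/(\gamma T)$.

(c) Reachable points satisfy $\|h-h_0\|\le\lambda\sum_{r<t}\eta_r$, so take $b_t=\lambda\eta_t(1+\sigma\sum_{r<t}\eta_r)$. Using $\sigma\eta_t\Gamma_t=\Gamma_{t-1}-\Gamma_t$ twice,
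$$\sum_tb_t\Gamma_t=\lambda\sum_t\eta_t\Gamma_t+\lambda\sum_r\eta_r(\Gamma_r-1)\le2\lambda\sum_t\eta_t\Gamma_t=\frac{2\lambda}\sigma(\Gamma_0-1).$$
Finally, $\Gamma_0\le\exp(\sigma\sum_t\eta_t)$. ∎

### A.2 Proof of Proposition 2

Write $F_t=F(\cdot,z_{i_t})$. Let $h'_0=h_0$, and let $h'_t$ minimize $2\eta_tF_t(h)+\|h-h'_{t-1}\|^2$ over $\mathcal H$. This proximal update is nonexpansive. By strong convexity of its objective, every $w\in\mathcal H$ satisfies
$$\|h'_t-w\|^2+\|h'_t-h'_{t-1}\|^2\le\|h'_{t-1}-w\|^2-2\eta_t\big(F_t(h'_t)-F_t(w)\big).\tag{8}$$
Taking $w=h'_{t-1}$ gives $\|h'_t-h'_{t-1}\|\le\eta_t\lambda$. The proximal algorithm is therefore regular, with $\rho_t=2\lambda^2\eta_t$.

The subgradient step satisfies
$$\|h_t-h'_t\|^2\le\|h_{t-1}-h'_t\|^2-2\eta_t\big(F_t(h_{t-1})-F_t(h'_t)\big)+\eta_t^2\lambda^2.$$
Adding (8) with $w=h_{t-1}$ yields $\|h_t-h'_t\|^2\le\|h_{t-1}-h'_{t-1}\|^2+\eta_t^2\lambda^2$. Sum over $t$ and apply the Lipschitz property of $L$ to both terms of $G$. ∎

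## B Proofs from Section 4

Put $B=n\beta$. We may assume $B>0$, by enlarging the coefficients slightly and passing to the limit. Let $g$ denote a standard Gaussian vector. The *Gaussian width* of a finite set is $w(\{x_a\})=\mathbb E\max_a\langle g,x_a\rangle$. We use the following classical facts.

- **Sudakov minoration** [21, §7.4]. A set containing $N$ points at mutual distance at least $r$ has width at least $cr\sqrt{\ln N}$.
- **Talagrand's comparison theorem** [21, §8.6]. If $\mathbb Ee^{s(X_a-X_{a'})}\le e^{s^2\|x_a-x_{a'}\|^2/2}$ for all $a,a'$ and all real $s$, then $\mathbb E\max_{a,a'}|X_a-X_{a'}|\le Cw(\{x_a\})$.
- **Bounded differences** [4]. If $Y$ is a function of $n$ independent variables, each of which can change it by at most $r$, then $\operatorname{Var}Y\le nr^2/4$ and $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2nr^2/8}$.
- **Change of measure** [7]. $\mathbb E_Qf\le D_{\mathrm{KL}}(Q\|P)+\ln\mathbb E_Pe^f$.

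### B.1 Gaussian Width of the Reachable Set

The Sudakov–Fernique inequality says that contracting a set cannot increase its Gaussian maximum on average. We need a tail version, whose scale is the distance that the points move. The proof combines the "leapfrog" path from work on the Kneser–Poulsen conjecture [1, 3] with a change of variables like those used for monotone shifts of Gaussian measure [20].

**Lemma 1.** *For $a$ in a finite set, let $x_a,y_a\in\mathbb R^d$ and $m_a\in\mathbb R$. Suppose $\|y_a-y_{a'}\|\le\|x_a-x_{a'}\|$ and $\|y_a-x_a\|\le b$ for all $a,a'$. Then*
$$\Delta=\max_a\big(\langle g,y_a\rangle+m_a\big)-\max_a\big(\langle g,x_a\rangle+m_a\big)$$
*satisfies $\mathbb Ee^{s\Delta}\le\exp(\pi^2s^2b^2/8)$ for all $s\ge0$.*

*Proof.* We first prove an infinitesimal version. Let $p_a,v_a$ be vectors in a Euclidean space, with $\|v_a\|\le v$ and $\langle p_a-p_{a'},v_a-v_{a'}\rangle\le0$. Order the indices, let $a(g)$ be the first maximizer of $\langle g,p_a\rangle+m_a$, and let $E_a=\{g:a(g)=a\}$.

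The translates $E_a-sv_a$ are pairwise disjoint. To see this, take $a<a'$, $g\in E_a$ and $g'\in E_{a'}$. Then
$$\langle g,p_a-p_{a'}\rangle\ge m_{a'}-m_a>\langle g',p_a-p_{a'}\rangle,$$
so $\langle g-g',p_a-p_{a'}\rangle>0$. This rules out $g-g'=s(v_a-v_{a'})$. Writing $\varphi$ for the Gaussian density, we obtain
$$1\ge\sum_a\int_{E_a}\varphi(g-sv_a)\,dg\ge e^{-s^2v^2/2}\,\mathbb Ee^{s\langle g,v_{a(g)}\rangle}.\tag{9}$$

Now extend $g$ to a standard Gaussian vector in $\mathbb R^{2d}$. For $\omega\in[0,1]$, let
$$p_a(\omega)=\Big(\frac{x_a+y_a}2+\cos(\pi\omega)\frac{x_a-y_a}2,\ \sin(\pi\omega)\frac{x_a-y_a}2\Big).$$
This path joins $(x_a,0)$ to $(y_a,0)$ at speed at most $\pi b/2$. Moreover,
$$\|p_a(\omega)-p_{a'}(\omega)\|^2=\frac{1+\cos\pi\omega}2\|x_a-x_{a'}\|^2+\frac{1-\cos\pi\omega}2\|y_a-y_{a'}\|^2$$
is nonincreasing in $\omega$. So (9) applies at each $\omega$, with $v_a=\dot p_a(\omega)$ and $v=\pi b/2$.

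The function $\omega\mapsto\max_a(\langle g,p_a(\omega)\rangle+m_a)$ is Lipschitz. At any interior point where it is differentiable, its derivative equals that of every maximizing term. Hence $\Delta=\int_0^1\langle g,\dot p_{a(g,\omega)}(\omega)\rangle\,d\omega$, where $a(g,\omega)$ is the first maximizer at $\omega$. Jensen's inequality and (9) complete the proof. ∎

Suppose now that step $t$ may use any example from a fixed list $\zeta_{t,1},\dots,\zeta_{t,N_t}$. For $k\in\prod_t[N_t]$, let $h(k)$ be the output when step $t$ uses $\zeta_{t,k_t}$.

**Lemma 2.** *For a regular algorithm and any such lists,*
$$\mathbb E\max_k\Big[\lambda\langle g,h(k)\rangle-2\sum_t\rho_t\sqrt{\ln k_t}\Big]\le3\sum_{t:\,N_t>1}\rho_t.$$
*In particular, if all $N_t\le2$, then $w(\{\lambda h(k)\})\le5\sum_{t:\,N_t=2}\rho_t$.*

*Proof.* Let
$$\Phi_t=\max_{k_1,\dots,k_t}\Big[\lambda\Gamma_t\langle g,h_t\rangle-2\sum_{r\le t}\rho_r\sqrt{\ln k_r}\Big].$$
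Then $\mathbb E\Phi_0=0$, and we must bound $\mathbb E\Phi_T$. Fix $t$ and $j\in[N_t]$. Apply Lemma 1, indexed by $(k_1,\dots,k_{t-1})$, with offsets $-2\sum_{r<t}\rho_r\sqrt{\ln k_r}$ and points
$$x=\lambda\Gamma_{t-1}h_{t-1},\qquad y=\lambda\Gamma_t\big(U_t(h_{t-1},\zeta_{t,j})-a_t\big).$$
Since $\Gamma_{t-1}=\alpha_t\Gamma_t$, regularity gives the hypotheses with $b=\rho_t/2$. The resulting variable $\Delta_j$ satisfies $\mathbb Ee^{s\Delta_j}\le e^{s^2\rho_t^2/2}$ for $s\ge0$, and
$$\Phi_t-\Phi_{t-1}=\lambda\Gamma_t\langle g,a_t\rangle+\max_j\big(\Delta_j-2\rho_t\sqrt{\ln j}\big).$$
The first term has mean zero. If $\rho_t=0$, every $\Delta_j$ vanishes. If $N_t=1$, then $\mathbb E\Delta_1\le0$, by Jensen's inequality and $s\downarrow0$. Otherwise, Chernoff's bound gives
$$\Pr\{\Delta_j>2\rho_t\sqrt{\ln j}+u\}\le j^{-2}e^{-u^2/(2\rho_t^2)}\qquad(u\ge0).$$
Summing over $j$ and integrating over $u$ bounds the expected maximum by $\frac{\pi^2}6\sqrt{\pi/2}\,\rho_t\le3\rho_t$. Now sum over $t$. The second claim follows from $3+2\sqrt{\ln2}\le5$. ∎

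### B.2 Proof of Theorem 1

We first reduce to a tail bound for fixed $\theta$.

**Lemma 3.** *Let $\phi$ be a concave increasing bijection of $[0,\infty)$. Suppose a function $Y$ satisfies $\Pr_S\{|Y(S,\theta)|>\phi(x)\}\le4e^{-x}$ for all $\theta$ and $x>0$. Then, with probability at least $1-\delta$, every $Q$ satisfies $\mathbb E_Q|Y|\le\phi(2K)$.*

*Proof.* Let $X=\phi^{-1}(|Y|)$. Then $\mathbb E_Se^{X/2}\le\int_0^\infty\min\{1,4u^{-2}\}\,du=4$. By Markov's inequality, $\mathbb E_Pe^{X/2}\le4/\delta$ with probability at least $1-\delta$. On that event, change of measure gives $\mathbb E_QX\le2K$ for all $Q$. Now apply Jensen's inequality. ∎

**Symmetrization.** Let $(z_i^+)$ and $(z_i^-)$ be independent datasets, and let $\epsilon$ be an independent uniform element of $\{\pm1\}^n$. Set
$$S^\epsilon=(z_i^{\epsilon_i})_{i\le n},\qquad u_i(h)=L(h,z_i^-)-L(h,z_i^+).$$
Each $u_i$ is $2\lambda$-Lipschitz, and $|u_i|\le M$. Fix $\theta$ and write $h^\epsilon=A(S^\epsilon,\theta)$. Since $S^{-\epsilon}$ is an independent copy of $S^\epsilon$, the conditional mean of $\sum_i\epsilon_iu_i(h^\epsilon)$ given $S^\epsilon$ is $nG(S^\epsilon,\theta)$. By Jensen's inequality,
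$$\mathbb E_Se^{snG(S,\theta)}\le\mathbb E_{z^\pm}Z(s),\qquad Z(s)=\mathbb E_\epsilon\exp\Big(s\sum_i\epsilon_iu_i(h^\epsilon)\Big).\tag{10}$$
We bound $Z(s)$ for $s>0$ and fixed $z^\pm$. Replacing $u_i$ by $-u_i$ gives the same bounds for $-G$. If $s>1/(2M)$, then $Z(s)\le e^{snM}\le e^{2s^2nM^2}$, which is enough for every bound below. So assume $s\le1/(2M)$.

**Fixed points.** Nguyen-Cung and Nguyen [16] bound such exponential moments by the expected number of fixed points of a random threshold map. We use their representation, but count only the fixed points that have few small margins. Let $V_1,\dots,V_n$ be independent and uniform on $[-1,1]$, and define
$$m_i(\epsilon)=\epsilon_i\big(su_i(h^\epsilon)-V_i\big),\qquad w_i=\beta_i+B/n.$$
Let $\mathcal F$ be the random set of those $\epsilon$ for which all $m_i(\epsilon)>0$ and
$$\sum_iw_i\mathbf 1\{m_i(\epsilon)\le r\}\le8Br\quad\text{for all }r>0.\tag{11}$$

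**Lemma 4.** $Z(s)\le2e^{s^2nM^2}\,\mathbb E_V|\mathcal F|$.

*Proof.* Fix $\epsilon$ and let $x_i=s\epsilon_iu_i(h^\epsilon)\in[-\frac12,\frac12]$. All margins are positive with probability $2^{-n}\prod_i(1+x_i)$. Conditionally on this event, $m_i=(1+x_i)W_i\ge W_i/2$, where the $W_i$ are independent and uniform on $(0,1)$.

As $u$ decreases from 1, the process $N(u)=u^{-1}\sum_iw_i\mathbf 1\{W_i\le u\}$ is a nonnegative martingale with mean at most $2B$. For $u>1$, $N(u)\le2B$. By Doob's inequality, $\sup_{u>0}N(u)\le4B$ with probability at least $1/2$. In that case, the left side of (11) is at most $2rN(2r)\le8Br$. Hence
$$\Pr_V\{\epsilon\in\mathcal F\}\ge2^{-n-1}\prod_i(1+x_i)\ge2^{-n-1}\exp\Big(\sum_ix_i-s^2nM^2\Big),$$
using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Sum over $\epsilon$. ∎

If $\epsilon,\epsilon'\in\mathcal F$ and $\epsilon_i\ne\epsilon'_i$, then $V_i$ cancels in the sum of the two margins, so
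$$0<m_i(\epsilon)<m_i(\epsilon)+m_i(\epsilon')\le s\,|u_i(h^\epsilon)-u_i(h^{\epsilon'})|.\tag{12}$$

We can now prove the theorem. Let $s\le1/(16B)$, and suppose $\epsilon,\epsilon'\in\mathcal F$ differ exactly on a nonempty set $I$. Put $b=\sum_{i\in I}\beta_i$ and $r=\max_{i\in I}m_i(\epsilon)$. Mean stability and (12) give $0<r<2sb$. Then (11) gives $b\le8Br<16sBb\le b$, a contradiction. So $|\mathcal F|\le1$, and
$$Z(s)\le2e^{2s^2nM^2}\qquad\text{for }0<s\le1/(16B).$$
By (10) and Chernoff's bound, $|G|\le2sM^2+x/(sn)$ except with probability $4e^{-x}$. For $s=\min\{\sqrt{x/(2nM^2)},1/(16B)\}$, this threshold is at most $\phi(x)=M\sqrt{8x/n}+16\beta x$. Apply Lemma 3. ∎

### B.3 Proof of Theorem 2

We keep the preceding notation, with $\beta_i$ given by (5). For larger $s$, the set $\mathcal F$ may have many elements. With $y=(sB)^2$, we show that for every $V$,
$$|\mathcal F|\le\exp\big(Cy\ln(e+n/y)\big).\tag{13}$$

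Give $\mathcal F$ the pseudometric $\lambda\|h^\epsilon-h^{\epsilon'}\|$. Consider the closed ball of radius $r$ in $\mathcal F$ around some $\epsilon\in\mathcal F$. By (12), its members agree with $\epsilon$ outside $I=\{i:m_i(\epsilon)\le2sr\}$. By (11),
$$\sum_{i\in I}\beta_i\le16sBr,\qquad|I|\le16snr.\tag{14}$$
Apply Lemma 2 with the list $(z_{i_t}^+,z_{i_t}^-)$ at steps where $i_t\in I$, and the single example $z_{i_t}^{\epsilon_{i_t}}$ at the other steps. It shows that the points $\lambda h^{\epsilon'}$, for $\epsilon'$ in the ball, have width at most $5\sum_{i\in I}\beta_i\le80sBr$. By Sudakov minoration, a maximal $(r/2)$-separated subset of the ball has at most $e^{Cy}$ elements. Thus every ball of radius $r$ is covered by $e^{Cy}$ balls of radius $r/2$ centered in $\mathcal F$.

Similarly, $\{\lambda h^\epsilon:\epsilon\in\{\pm1\}^n\}$ has width at most $5B$, so $\mathcal F$ is covered by $e^{Cy}$ balls of radius $1/s$ centered in $\mathcal F$. Halve the radius $J=\lceil\log_2(1+n/y)\rceil$ times. This produces at most $e^{Cy(J+1)}$ balls of radius $2^{-J}/s$. By (14), each has $|I|\le16n2^{-J}\le16y$, and so contains at most $2^{16y}$ sign vectors. This proves (13).

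Lemma 4 now gives, for all $s>0$,
$$Z(s)\le2\exp\big(2s^2nM^2+Cf(s^2B^2)\big),\qquad f(y)=y\ln(e+n/y).$$
The function $f$ is concave and increasing. Given $x>0$, let $\ell=\ln(e+n/x)\ge1$, and note that $f(x/\ell)\le(x/\ell)(\ell+\ln\ell)\le2x$. Choose
$$s=\min\big\{\sqrt{x/(2nM^2)},\ \sqrt{x/\ell}\,/B\big\}.$$
Then $Z(s)\le2e^{Cx}$. By (10) and Chernoff's bound, except with probability $4e^{-x}$,
$$|G|\le\frac{(C+1)x}{sn}\le(C+1)\big(M\sqrt{2x/n}+\beta\sqrt{x\ell}\big).$$
For each $x$, take the better of this bound and the one from Appendix B.2. Since $\psi$ is concave and increasing, Lemma 3 applies with $\phi(x)=C(M\sqrt{x/n}+\beta\psi(x))$. ∎

### B.4 Proof of Corollary 1

Let $t_0=\lceil T^p\rceil\le\min\{T,2T^p\}$. Fix $\theta$ and let $I_0=\{i_1,\dots,i_{t_0}\}$. Define
$$\tilde G(S,\theta)=\frac1n\sum_{i\notin I_0}\big(\mathbb E_zL(A(S,\theta),z)-L(A(S,\theta),z_i)\big),$$
so that $|G-\tilde G|\le Mt_0/n$. Symmetrize as before, but set $z_i^-=z_i^+$ for $i\in I_0$. Then (10) holds for $\tilde G$.

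For fixed $z^\pm$, the iterate $h_{t_0}$ does not depend on $\epsilon$. By Proposition 1(c), the remaining steps form a regular algorithm started at $h_{t_0}$, with
$$\beta\le\frac{4\lambda^2}{\sigma n}(T/t_0)^{\sigma\eta}\le\frac{4\lambda^2T^p}{\sigma n}.$$
Our bounds on $Z(s)$ were proved for fixed $z^\pm$, so they hold with this value of $\beta$. Apply Lemma 3 to $\tilde G$ and add $Mt_0/n$. ∎

### B.5 Proof of Theorem 3

We first prove a bound that is uniform over $\theta$ and charges each index for its position in a fixed ranking. We then show that, under random rankings, any posterior can be sampled using indices of low rank.

Let $\pi=(\pi_1,\dots,\pi_T)$ be permutations of $[n]$, and define
$$\kappa(\theta,\pi)=\sum_t\rho_t\sqrt{\ln(e\pi_t(i_t))},\qquad\Xi(S,\pi)=\max_\theta\big[\sqrt n\,|G(S,\theta)|-C_1\kappa(\theta,\pi)\big].$$

**Lemma 5.** *There is a universal constant $C_1$ such that $\mathbb E_Se^{s\Xi(S,\pi)}\le e^{sM+s^2M^2/2}$ for all $\pi$ and all $s\ge0$.*

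*Proof.* Take $z^\pm$, $\epsilon$ and $u_i$ as in Appendix B.2. At step $t$, list all $2n$ examples, placing $z_i^+$ and $z_i^-$ at positions $2\pi_t(i)-1$ and $2\pi_t(i)$. For $k\in[2n]^T$, let
$$X_k=\frac1{\sqrt n}\sum_i\epsilon_iu_i(h(k)),\qquad\kappa(k)=\sum_t\rho_t\sqrt{\ln(e\lceil k_t/2\rceil)},$$
and let $\Lambda=\max_k[\,|X_k|-C_1\kappa(k)]$. For each $\epsilon$ and $\theta$, we have $A(S^\epsilon,\theta)=h(k)$ for some $k$ with $\kappa(k)=\kappa(\theta,\pi)$. Jensen's inequality therefore gives $\mathbb Ee^{s\Xi}\le\mathbb Ee^{s\Lambda}$.

Condition on $z^\pm$. The points $h(k)$ are now fixed, so flipping one sign changes $\Lambda$ by at most $2M/\sqrt n$. By bounded differences, it suffices to prove $\mathbb E_\epsilon\Lambda\le M$.

Let $\mathbf 1=(1,\dots,1)$, and note that $\kappa(k)\ge\kappa(\mathbf 1)=B$. For $j\ge1$, set
$$\mathcal T_j=\{k:\kappa(k)\le2^jB\},\qquad Y_j=\max_{k\in\mathcal T_j}|X_k-X_{\mathbf 1}|.$$
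Since $\kappa(k)\ge\sum_t\rho_t\sqrt{\ln k_t}$, Lemma 2 bounds the width of $\{\lambda h(k):k\in\mathcal T_j\}$ by $2^{j+1}B+3B$. By Hoeffding's lemma, $X$ satisfies the hypothesis of Talagrand's theorem with $x_k=2\lambda h(k)$. Hence $\mathbb EY_j\le C_22^jB$ for a universal $C_2$.

Since $\lambda\|h(k)-h(\mathbf 1)\|\le B$, flipping one sign changes $Y_j$ by at most $4B/\sqrt n$. So $\operatorname{Var}Y_j\le4B^2$. Let $R_j=(Y_j-(C_2+1)2^jB)_+$. The inequality $(x-a)_+\le x^2/(4a)$, with $x=Y_j-\mathbb EY_j$ and $a=2^jB$, gives $\mathbb ER_j\le2^{-j}B$.

Every $k$ lies in some $\mathcal T_j$ with $2^jB\le2\kappa(k)$, and then $|X_k|\le|X_{\mathbf 1}|+R_j+2(C_2+1)\kappa(k)$. With $C_1=2C_2+3$, it follows that
$$\Lambda\le|X_{\mathbf 1}|+\sum_{j\ge1}R_j-B.$$
Thus $\mathbb E\Lambda\le\mathbb E|X_{\mathbf 1}|\le M$. ∎

The next lemma is a simple form of one-shot channel simulation [12, 13].

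**Lemma 6.** *For every $Q$ on $[n]^T$, there is a coupling of $\theta\sim Q$ with mutually independent uniform permutations $\pi_1,\dots,\pi_T$ such that $\mathbb E\ln\pi_t(i_t)\le2D_t(Q)+2$ for all $t$.*

*Proof.* We construct $\theta$ sequentially. Condition on the first $t-1$ rounds and let $q=Q_t$. For $y>0$, let $E_y=\{i:nq(i)>y\}$ and $f(y)=|E_y|/n$. Then $f$ is a probability density. Draw $y\sim f$ and an independent uniform permutation $\pi_t$, and let $i_t$ minimize $\pi_t$ over $E_y$.

Given $y$, the index $i_t$ is uniform on $E_y$. So $(i_t,y)$ has joint density $n^{-1}\mathbf 1\{y<nq(i)\}$, and $i_t\sim q$. Also,
$$\mathbb E[\pi_t(i_t)\mid y]=\frac{n+1}{|E_y|+1}\le\frac1{f(y)}.$$
Apply Jensen's inequality, and then the nonnegativity of the KL divergence between $f$ and the density $(1+y)^{-2}$:
$$\mathbb E\ln\pi_t(i_t)\le-\mathbb E\ln f(y)\le2\,\mathbb E\ln(1+y)\le2\sum_iq(i)\ln(1+nq(i)).$$
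Since $\ln(1+x)\le\ln x+1/x$, the right side is at most $2\sum_iq(i)\ln(nq(i))+2$. Average over the earlier rounds. ∎

To prove the theorem, let $\bar\Xi(S)=\mathbb E_\pi\Xi(S,\pi)$, for independent uniform permutations. By Jensen's inequality, $\bar\Xi$ satisfies the bound of Lemma 5. Chernoff's bound then gives $\bar\Xi(S)\le\sqrt n\,\mu_\delta$ with probability at least $1-\delta$. This event does not involve $Q$.

On this event, fix any $Q$. Take the expectation of $\sqrt n|G(S,\theta)|\le\Xi(S,\pi)+C_1\kappa(\theta,\pi)$ under the coupling of Lemma 6. By concavity of the square root,
$$\sqrt n\,\mathbb E_Q|G(S,\theta)|\le\sqrt n\,\mu_\delta+C_1\sum_t\rho_t\sqrt{3+2D_t(Q)}.$$
This implies (6). ∎

### B.6 Proof of Proposition 3

Let $d=\max\{1,\lfloor e^D/2\rfloor\}\le n$, let $\mathcal H$ be the unit ball of $\mathbb R^d$, and let $h_0=0$. An example $z=(j,\xi)$ is uniform on $[d]\times\{\pm1\}^d$, and we call $j$ its class. With $v_l=\frac T{T+1}e_l$, define
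$$F(h,z)=\tfrac12\|h-e_j\|^2,\qquad L(h,z)=\tfrac14-\sum_{l=1}^d\xi_l\big(\tfrac14-\|h-v_l\|\big)_+.$$
The summands have disjoint supports, so $L$ is 1-Lipschitz with values in $[0,\frac12]$. The step sizes are $1/(t+1)$. If SGD uses only examples of class $j$, it returns $v_j$. Its generalization error is then $\bar\xi_j/4$, where $\bar\xi_j$ is the mean of the $j$th sign over all of $S$.

Let $n_j$ be the size of class $j$, and call the class *heavy* if $n_j\ge n/(2d)$. Sampling uniformly from a heavy class gives $D_t=\ln(n/n_j)$. This is $0$ if $d=1$, and at most $\ln(2d)\le D$ otherwise.

The heavy classes contain at least $n/2$ examples, and $\mathbb E\sum_jn_j^2\le2n^2/d$. By the Markov and Cauchy–Schwarz inequalities, their number $N$ is at least $\max\{1,d/16\}$ with probability at least $1/2$. In that case $\ln(eN)\ge c(1+D)$.

The means $\bar\xi_j$ are independent of one another and of the classes. They satisfy $\Pr\{\bar\xi_j\ge c\sqrt{x/n}\}\ge ce^{-x}$ for $0<x\le n$ [15]. Take $x=\ln(eN)\le n$. With probability bounded below by a universal constant, some heavy class has $\bar\xi_j\ge c\sqrt{(1+D)/n}$. Let $Q$ sample from that class. ∎

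### B.7 Proof of Proposition 4

Let $z=(x,y)$ be uniform on $[2n]\times\{0,1\}$. By Hoeffding's inequality, a Hamming ball of radius $T/4$ contains at most a fraction $e^{-T/8}\le4^{-n}$ of $\{0,1\}^T$. We can therefore greedily choose words $c_W$, one for each $W\subseteq[2n]$, at mutual Hamming distance $d_H$ greater than $T/4$.

The algorithm reads the labels $\mathbf y=(y_{i_1},\dots,y_{i_T})$ and outputs $h\in[0,1]^{4^n}$. The output and the loss are
$$h_W=\big(1-4d_H(\mathbf y,c_W)/T\big)_+,\qquad L(h,(x,y))=1-\max_{W\ni x}h_W.$$
Changing one entry of $\mathbf y$ changes the loss by at most $4/T$, which gives the stability claims.

With probability at least $1-2e^{-n/18}$, each label occurs at least $n/3$ times in $S$. Let $W=\{x_1,\dots,x_n\}$, and let $Q_t$ be uniform on the examples whose label is the $t$th bit of $c_W$. Then $D_t(Q)\le\ln3$, and the output has loss $\mathbf 1\{x\notin W\}$. Its empirical risk is zero and its risk is at least $1/2$. ∎

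## C Proofs from Section 5

### C.1 Proof of Theorem 4

Work on the event of Theorem 3. Let $u$ be the claimed bound, with the constant $C$ of (6), and let $E=\{\theta:|G(S,\theta)|>u\}$. Suppose $Q(E)>\delta$, and let $Q'=Q(\cdot\mid E)$. Set $\varepsilon_t=\mathbb E_{Q'}\ln(Q'_t(i_t)/Q_t(i_t))\ge0$. The chain rule gives
$$\sum_t\varepsilon_t=\ln\frac1{Q(E)}\le\ln\frac1\delta.$$
Since $Q$ is $a$-bounded, $D_t(Q')\le a+\varepsilon_t$. Applying (6) to $Q'$, and then Cauchy–Schwarz,
$$\mathbb E_{Q'}|G|\le\mu_\delta+\frac C{\sqrt n}\sum_t\rho_t\big(\sqrt{1+a}+\sqrt{\varepsilon_t}\big)\le u.$$
But $|G|>u$ on the support of $Q'$, a contradiction. ∎
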